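# The price of model following: a lower bound on the peak input from every initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the peaking attenuation of high-gain model-following control (MFC) can be improved. The process is a minimum-phase system of relative degree $n$, with exactly measured state and a matched perturbation bounded by $\delta+L\|\xi\|$. Control effort is the worst-case peak of the auxiliary input that remains after feedback linearisation. For regulation to the origin, the infimal peak of exactly initialised MFC in the high-gain limit is $\delta+J(\xi_0)$, where the norm $J$ is the value of a convex problem for the model loop. Our main result is a converse. From every initial state, every causal controller that keeps the state bounded needs a peak of at least $\delta+J(\xi_0)/\Pi$, where $\Pi$ is bounded by an absolute constant for all $n$ and $L$. For $n=2$, the best constant valid for all $L$ is exactly $2$. If $n$ or $L$ grows while the other is fixed, then $\Pi\to1$. Constant-factor optimality extends to arbitrarily precise tracking of set-points and periodic references. We also determine the maximum of $J$ on the unit sphere up to absolute constants.

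**Keywords:** Model-following control, high-gain feedback, peaking attenuation, performance limitations, differential games

## 1 Introduction

Model-following control divides a tracking task between two loops [3]. The model control loop (MCL) steers a simulated process towards the reference, and the process control loop (PCL) keeps the real process close to the simulation. This division helps with high gains, which cause large transients when they act on an initial error [4, 5, 6]. If the model starts at the measured state, the PCL sees no initial error.

Tietze, Wulff and Reger [1, 2] analyse this mechanism for nonlinear systems. Under matched perturbations of linear growth, they obtain any desired precision by decreasing a scaling parameter $\varepsilon$ [1, Theorem 7]. They also show that, for small $\varepsilon$, the largest input over a neighbourhood of initial states is smaller for MFC than for a single high-gain loop [1, Theorem 10]. The peak of that competitor grows like $\varepsilon^{-n}$, and the bound proved for MFC grows like $\varepsilon^{1-n}$. This leaves open how MFC compares with a good controller.

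There is a reason to expect a loss. High-gain MFC cancels the perturbation almost at once, even if it is large only briefly. Another controller could let it act and repair the damage later with a smaller input. Performance-recovery designs [7] also follow a nominal trajectory, as does tube-based predictive control [8]. The best possible controller is characterised implicitly by differential games and controlled invariant sets [9, 10]. We know of no earlier estimate of the gap between this optimum and MFC.

**Contribution:** We measure effort by the auxiliary input of the feedback linearisation and assume exact state measurements.

- The peak of exactly initialised MFC stays bounded as $\varepsilon\to0$. For regulation, we identify its infimal limit over the designs of both loops (Theorem 5).
- For regulation, no causal controller improves on this value by more than an absolute factor, from any initial state (Theorem 6). This is the main result. The loss is real: for $n=2$ and small $L$, a nonlinear single loop can come arbitrarily close to halving the peak, and nothing does better.
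- We give the order of the unavoidable peak over a ball of initial states, uniformly in $n$ and $L$ (Theorem 8).

The exponential growth in Theorem 8 has precedents. Kalyabin [11, 12] found logarithmic asymptotics for related $L^2$ problems, where Catalan's constant also appears. Exponential growth of quadratic control costs is studied in [13]. Theorem 8 concerns the uniform norm and is sharp up to absolute constants.

**Structure:** Section 2 specifies the controllers that are compared. Section 3 treats MFC, and Section 4 gives the lower bounds. Section 5 applies them to the cruise control of [1]. The theorems are proved in the appendix.

## 2 Problem Definition

The process is that of [1],
$$\dot\xi=A\xi+B\big(a(\xi,\eta)+b(\xi,\eta)u+\Delta(\xi,\eta,t)\big),\qquad \dot\eta=q(\xi,\eta),\qquad y=\xi_1 .$$
Here $\xi(t)\in\mathbb R^n$, $\xi(0)=\xi_0$, and $(A,B)$ is the chain of $n$ integrators. The functions $a,b$ are known and continuous, and $|b|$ is bounded away from zero. The function $q$ is locally Lipschitz, and the internal dynamics are input-to-state stable with respect to $\xi$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

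**Assumption 1.** The perturbation is piecewise continuous in $t$, is locally Lipschitz in $(\xi,\eta)$, and satisfies
$$|\Delta(\xi,\eta,t)|\le\delta+L\|\xi\|$$
for known $\delta\ge0$ and $L>0$. Such perturbations are called *admissible*.

The reference $y_{\rm d}\in C^n$ is bounded together with its first $n$ derivatives. Put
$$\xi_{\rm d}=(y_{\rm d},\dots,y_{\rm d}^{(n-1)})^\top,\qquad r_{\rm d}=\sup_{t\ge0}\|\xi_{\rm d}(t)\|,\qquad e=\xi-\xi_{\rm d},\qquad e_0=e(0).$$
Every input can be written as $u=(-a+y_{\rm d}^{(n)}+v)/b$, and then
$$\dot e=Ae+B(v+\Delta).\tag{1}$$

**Definition 2.** Fix the initial state and the reference. A *causal controller* assigns to each admissible $\Delta$ a measurable, locally bounded input $v_\Delta$ and a corresponding solution on $[0,\infty)$. Perturbations that agree for $t<t_0$ must give the same solution on $[0,t_0]$. The controller is *bounding* if $e$ is bounded for each $\Delta$. Its *peak* is
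$$U=\sup_\Delta\|v_\Delta\|_\infty .$$

This covers all feedback laws with a well-posed closed loop, including nonlinear, dynamic and time-varying ones. The controller may be tailored to $\xi_0$, know the entire reference, and measure the current value of $\Delta$. Every controller that achieves ultimate boundedness of $e$ is bounding.

**Remark 3.** Our lower bounds concern $v$, which equals $u$ for $a\equiv0$, $b\equiv1$ and a constant reference. If the perturbation bound is posed as $|\Delta|\le\delta+L\|e\|$, then (1) is the same problem for all references. In that case, all statements made below for $y_{\rm d}\equiv0$ hold for every reference.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. We use the parameters
$$\rho=\min\{1,L\}^{1/n},\qquad \nu=n\rho .$$

## 3 Model-Following Control

### 3.1 Design of the MCL

For a scalar function $x$ on $[0,\infty)$, let $\mathbf x=(x,\dot x,\dots,x^{(n-1)})^\top$.

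**Definition 4.** A *transition from $e_0$* is a function $x$ such that $\mathbf x$ is locally Lipschitz and $\mathbf x(0)=e_0$. Its cost and the least cost are
$$\|x\|_L=\operatorname*{ess\,sup}_{t\ge0}\big(|x^{(n)}(t)|+L\|\mathbf x(t)\|\big),\qquad J(e_0)=\inf_x\|x\|_L .$$

This minimisation is convex and involves no perturbation. Its value $J$ is a norm, and $J(e_0)\ge L\|e_0\|$.

Transitions of compact support give the same infimum. To see this, take a smooth, compactly supported function $\varrho$ with values in $[0,1]$ that equals $1$ near $0$. By the Leibniz rule, $x(t)\varrho(\theta t)$ has cost at most $\|x\|_L+O(\theta)$ as $\theta\to0$.

Given a transition of finite cost with $\mathbf x(t)\to0$, we use the MCL
$$\dot\xi^\star=A\xi^\star+B(y_{\rm d}^{(n)}+v^\star),\qquad \xi^\star(0)=\xi_0,\qquad v^\star=x^{(n)}-k^\top(\xi^\star-\xi_{\rm d}-\mathbf x),\tag{2}$$
where $A_k=A-Bk^\top$ is Hurwitz. Then $\xi^\star-\xi_{\rm d}=\mathbf x$. No future values of the reference are needed. The choice $\mathbf x(t)=\exp(A_kt)e_0$ gives the MCL of [1].

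### 3.2 High-Gain Feedback in the PCL

We keep the PCL of [1]:
$$v=v^\star+\tilde v,\qquad \tilde v=-\sum_{i=1}^n k_i\,\varepsilon^{-(n+1-i)}\tilde\xi_i,\qquad \tilde\xi=\xi-\xi^\star.\tag{3}$$
Let $h(t)=k^\top\exp(A_kt)B$ for $t\ge0$, and put $\Lambda(k)=\|h\|_1$.

**Theorem 5.** *There are $\varepsilon_0,C_k>0$, depending only on $k$ and $L$, with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $x$ be a transition of finite cost with $\mathbf x(t)\to0$. Under Assumption 1, the controller (2), (3) gives bounded solutions, and*
$$\limsup_{t\to\infty}\|e(t)\|\le C_k\varepsilon(\delta+Lr_{\rm d}),\qquad U\le(\Lambda(k)+C_k\varepsilon)(\delta+Lr_{\rm d}+\|x\|_L).$$
*Moreover, $\inf_k\Lambda(k)=1$. If $y_{\rm d}\equiv0$, then $\liminf_{\varepsilon\to0}U\ge\delta+\|x\|_L$ for every fixed $k$ and $x$.*

*Proof.* See the appendix. ∎

In particular, the design of [1] has a peak that is bounded uniformly in small $\varepsilon$. With suitable $k$ and $x$, MFC achieves any precision with a peak that exceeds
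$$U_{\rm mfc}=\delta+Lr_{\rm d}+J(e_0)$$
by arbitrarily little. For $y_{\rm d}\equiv0$, no choice of $k$ and $x$ does better in the high-gain limit.

## 4 Limits of Peaking Attenuation

### 4.1 Comparison with All Causal Controllers

Define the *price of model following* $\Pi(n,L)$ as the least constant such that
$$J(e_0)\le\Pi(n,L)\,(U-\delta+Lr_{\rm d})\tag{4}$$
holds for all $\delta$, all references, all initial states and all bounding causal controllers. Theorem 5 with $y_{\rm d}\equiv0$ shows that $\Pi\ge1$.

**Theorem 6.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $L>0$,*
$$\Pi(n,L)\le C .\tag{5}$$
*For relative degrees one and two,*
$$\Pi(1,L)=1,\qquad \frac{2}{1+2\sqrt L}\le\Pi(2,L)\le2 .\tag{6}$$
*For all $n$ and $L$,*
$$\Pi-1-\ln\Pi\le\frac1L,\qquad \Pi\le1+C\,\frac{1+L}{\nu}.\tag{7}$$

*Proof.* See the appendix. ∎

By (6), $\sup_L\Pi(2,L)=2$. By (7), $\Pi\to1$ as $L\to\infty$, uniformly in $n$. Also, $\Pi=1+O(1/n)$ for each fixed $L$.

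The difficult case of (5) is small $L$, where the proof compares two time scales. By Markov's inequality, the largest error that can occur needs a time of order at least $1/\nu$ to decay. On the other hand, a perturbation that substantially overpowers the input for a time of order $1/\nu$ causes a deviation that cannot be repaired. Both scales depend on $n$ in the same way, so postponing the compensation gains only a constant factor.

For a tracking statement, let $U(r_\infty)$ be the infimal peak of causal controllers that achieve $\limsup_{t\to\infty}\|e\|\le r_\infty$ for all admissible $\Delta$. Put $U_{\rm opt}=\lim_{r_\infty\downarrow0}U(r_\infty)$.

**Corollary 7.** *Suppose that $\limsup_{t\to\infty}\|\xi_{\rm d}(t)\|=r_{\rm d}$, as holds for set-points and periodic references. Then, for every initial state,*
$$U_{\rm opt}-\delta\;\le\;U_{\rm mfc}-\delta\;\le\;(1+2\Pi)(U_{\rm opt}-\delta).$$
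*For $y_{\rm d}\equiv0$, the factor $1+2\Pi$ can be replaced by $\Pi$.*

*Proof.* Theorem 5 gives the first inequality. The other claims follow from (4) once we show that $U_{\rm opt}\ge\delta+Lr_{\rm d}$.

Let $K$ be a Lipschitz constant of $\xi_{\rm d}$, and take $\Delta=\delta+L\|\xi\|$. Integrate $\dot e_n\ge\delta+L\|\xi\|-U$ over intervals $[t_j,t_j+\tau]$ with $t_j\to\infty$ and $\|\xi_{\rm d}(t_j)\|\to r_{\rm d}$. This gives
$$2r_\infty\ge\tau\big(\delta+L(r_{\rm d}-K\tau-r_\infty)-U\big).$$
Choose $\tau=\sqrt{r_\infty}$ and let $r_\infty\to0$. ∎

### 4.2 Size of the Unavoidable Peak

Let $\operatorname{Ti}(s)=\int_0^s t^{-1}\arctan t\,dt$, so that $G=\operatorname{Ti}(1)$ is Catalan's constant. Define
$$\Gamma(n,L)=\max\{1,L\}\,\frac{\nu}{(1+\nu)^{7/4}}\,\exp\Big(\frac{2n}{\pi}\operatorname{Ti}(\rho)\Big).$$

**Theorem 8.** *For all $n\ge1$ and $L>0$,*
$$c\,\Gamma(n,L)\le\max_{\|e_0\|=1}J(e_0)\le C\,\Gamma(n,L).$$

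*Proof.* See the appendix. ∎

Hence, for regulation, the maximum of $U_{\rm opt}-\delta$ over $\|\xi_0\|\le1$ has order $\Gamma(n,L)$, and MFC attains this order. For $L\le n^{-n}$ the order is $nL^{1/n}$. For $L\ge1$ it is
$$L\,n^{-3/4}\exp(2Gn/\pi),\qquad \exp(2G/\pi)=1.7916\ldots$$
Thus MFC removes the growth of the peak with the gain. For fixed $L>0$, no controller removes its exponential growth with the relative degree.

## 5 Case Study: Cruise Control

The engine-based cruise control in [1, Section 5] has $n=2$. Its perturbation consists of bounded terms and the friction term $-(c_{\rm F}/J_{\rm c})(\xi_1/\tau_{\rm m}+\xi_2)$. The parameters given there yield
$$L=(c_{\rm F}/J_{\rm c})\sqrt{1+\tau_{\rm m}^{-2}}\approx0.652.$$
We use Remark 3 with the class $|\Delta|\le\delta'+L\|e\|$, where $\delta'=\delta+Lr_{\rm d}$. This class contains the vehicle's perturbation. The bounds below concern guarantees over the whole class.

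The benchmarks in [1] start with a pure speed error, $e_0=(\bar e,0)^\top$. The constant transition gives $J(e_0)=L|\bar e|$. Inequality (13) of the appendix shows that every bounding controller has $U\ge\delta'+L|\bar e|$. From these initial states, the infimal peak of MFC is therefore exactly optimal. From all others it is within a factor $2$, by (6).

The gain $k=(1,2)^\top$ used in [1] gives
$$h(t)=(2-t)\exp(-t),\qquad \Lambda(k)=1+2\exp(-2)\approx1.27 .$$
Its transition $x(t)=\bar e(1+t)\exp(-t)$ has cost $(1+L)|\bar e|$. By Theorem 5, in the limit $\varepsilon\to0$ no controller can reduce the peak of this design by more than the factor $\Lambda(k)(1+L)/L<3.3$. The remaining improvement is available within MFC, by slowing the transition and separating the poles of the PCL.

## 6 Conclusion

With an optimised model loop and exact initialisation, high-gain MFC regulates every initial state with a peak auxiliary input within an absolute factor of the best possible. For relative degree two, the sharp factor is $2$. We have not determined $\sup_{n,L}\Pi(n,L)$, which is finite and at least $2$. The results assume noise-free measurements and impose no deadline on the transient.

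## Appendix

We use four classical inequalities [14, 15, 16].

- *Markov:* a polynomial $Q$ of degree at most $n$ satisfies $\|Q'\|_\infty\le2n^2\|Q\|_\infty/T$ on an interval of length $T$.
- *Bernstein:* a polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ is bounded by $6^d$ at complex points within distance $1$ of $[0,1]$.
- *Van der Corput:* if $\vartheta$ is real and smooth with $|\vartheta''|\ge\mu>0$ on an interval, then $|\int\exp(i\vartheta)|\le C\mu^{-1/2}$ over that interval.
- *Carlson:* $\|g\|_1^2\le C\|g\|_2\|tg\|_2$ on $(0,\infty)$.

**Proof of Theorem 5:**

i) Boundedness and precision: As in [1], put $\zeta=\operatorname{diag}(\varepsilon^{n-1},\dots,\varepsilon,1)^{-1}\tilde\xi$. Then $\varepsilon\dot\zeta=A_k\zeta+\varepsilon B\Delta$ and $\tilde v=-k^\top\zeta/\varepsilon$. For $\varepsilon<1$ we have $\|\tilde\xi\|\le\|\zeta\|$. Write $\Delta(t)$ for the perturbation along the solution. Since $\zeta(0)=0$,
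$$\zeta(t)=\varepsilon\int_0^{t/\varepsilon}\exp(A_k\tau)B\,\Delta(t-\varepsilon\tau)\,d\tau,\qquad \tilde v(t)=-\int_0^{t/\varepsilon}h(\tau)\Delta(t-\varepsilon\tau)\,d\tau.\tag{8}$$
Set
$$M=\int_0^\infty\|\exp(A_k\tau)B\|\,d\tau,\qquad D=\delta+Lr_{\rm d}+\|x\|_L,\qquad \varepsilon_0=\min\{1,(2ML)^{-1}\}.$$
We have $|\Delta|\le\delta+Lr_{\rm d}+L\|\mathbf x\|+L\|\tilde\xi\|$. On each compact interval of existence, (8) therefore gives $\sup\|\tilde\xi\|\le\varepsilon M(D+L\sup\|\tilde\xi\|)$, so $\|\tilde\xi\|\le2\varepsilon MD$. Input-to-state stability bounds $\eta$, and the solution is global. Taking upper limits in (8) and using $\mathbf x\to0$ gives $\limsup\|e\|\le2\varepsilon M(\delta+Lr_{\rm d})$.

ii) Peak: Since $\|\dot{\mathbf x}\|\le\|\mathbf x\|+|x^{(n)}|$,
$$L\|\mathbf x(t-\varepsilon\tau)\|\le L\|\mathbf x(t)\|+\varepsilon\tau(1+L)D .$$
Hence (8) yields
$$|v(t)|\le|x^{(n)}(t)|+\Lambda\big(\delta+Lr_{\rm d}+L\|\mathbf x(t)\|\big)+\varepsilon D\big(2\Lambda ML+(1+L)\|\tau h\|_1\big).$$
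The Laplace transform of $h$ is $1-s^n/p(s)$, where $p$ is the characteristic polynomial of $A_k$. Thus $\int h=1$ and $\Lambda\ge1$, and the bound on $U$ follows.

iii) Infimum of $\Lambda$: Choose $p(s)=(s+1)(s+\theta)^{n-1}$. Let $g$ have the Laplace transform $\hat g(s)=1-(s/(s+1))^{n-1}$. Then
$$1-\frac{s^n}{p(s)}=\frac{1+s\,\hat g(s/\theta)}{s+1}.$$
Here $s\hat g(s/\theta)$ is the transform of a measure of total variation $\theta(|g(0)|+\|\dot g\|_1)$. So $\Lambda\to1$ as $\theta\to0$.

iv) Limit for $y_{\rm d}\equiv0$: Take $\Delta=\pm(\delta+L\|\xi\|)$. By i), $e\to\mathbf x$ uniformly as $\varepsilon\to0$ for both signs. Integrating the last row of (1) and choosing the worse sign gives
$$(t-s)\liminf_{\varepsilon\to0}U\ge|x^{(n-1)}(t)-x^{(n-1)}(s)|+\int_s^t(\delta+L\|\mathbf x\|).$$
Divide by $t-s$ and let $t\downarrow s$. ∎

**Proof of Theorem 6:**

Fix a bounding causal controller with $U<\infty$, and put $V=U-\delta+Lr_{\rm d}$. We use the perturbations
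$$\Delta=\sigma(t)(\delta+L\|\xi\|),$$
where $\sigma$ takes the values $\pm1$ and switches finitely often on bounded intervals. Since $\|\xi\|\ge\|e\|-r_{\rm d}$,
$$\sigma\dot e_n\ge L\|e\|-V\quad\text{almost everywhere.}\tag{9}$$
For constant $\sigma$, boundedness of $e$ forces $V\ge0$. Inequality (9) persists when $V$ is increased, so we may assume $V>0$ and pass to the limit afterwards.

Call a state *reached* if it equals $e(t_0)$ for some $\sigma$ and $t_0$. By causality, $\sigma$ can be changed after $t_0$ without changing $e(t_0)$. Let $R$ be the supremum of the norms of the reached states.

i) A first bound on $R$: For constant $\sigma$, (9) shows that $w=\sigma e_n-V/L$ satisfies $\dot w\ge Lw$. A positive value of $w$ would make $e$ unbounded. Hence every reached state satisfies
$$|e_n|\le V/L.\tag{10}$$

Suppose that $L\|e(t_0)\|=\gamma V$ with $\gamma>1$. Continue with a constant $\sigma$ such that $\sigma e_n(t_0)\ge0$. While $L\|e\|>V$, the function $\sigma e_n$ is nonnegative and increasing, so
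$$\tfrac12\tfrac{d}{dt}\|e\|^2=e^\top Ae+e_n\dot e_n\ge-\|e\|^2 .$$
Thus $L\|e(t_0+t)\|\ge\gamma V\exp(-t)$ for $0\le t\le\ln\gamma$. Integrating (9) gives $\sigma e_n(t_0+\ln\gamma)\ge V(\gamma-1-\ln\gamma)$. By (10),
$$\gamma-1-\ln\gamma\le1/L .$$
In particular, $R<\infty$.

ii) Extracting transitions: Let $\alpha\le\beta$ be continuous functions on the ball $\|e\|\le R$ with
$$\alpha(e)\le L\|e\|-V,\qquad \beta(e)\ge V-L\|e\| .$$
We claim that from every reached state $e(t_0)$ there is a transition with
$$\|\mathbf x\|\le R,\qquad \alpha(\mathbf x)\le x^{(n)}\le\beta(\mathbf x)\quad\text{almost everywhere.}$$
The construction is a form of extremal aiming [10].

Fix $\tau>0$. We define $\sigma$, $w$ and $S(t)=\int_{t_0}^t(\dot e_n-w)$ on successive intervals of length $\tau$. If $S\ge0$ at the start of an interval, take $\sigma=-1$ and $w=\beta(e)$ on it. Otherwise take $\sigma=1$ and $w=\alpha(e)$. Causality makes this recursion well defined.

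By (9), $S$ is nonincreasing in the first case and nondecreasing in the second. Since $\|e\|\le R$ and $|v|\le U$, both $\|\dot e\|$ and $|\dot S|$ have a bound $K$ independent of $\tau$. Hence $|S|\le K\tau$. By the Arzelà–Ascoli theorem, $e(t_0+\cdot)$ converges locally uniformly along a sequence $\tau\to0$. The limit is a trajectory $\mathbf x$ of the integrator chain with
$$\int_s^t\alpha(\mathbf x)\le x^{(n-1)}(t)-x^{(n-1)}(s)\le\int_s^t\beta(\mathbf x)\qquad(0\le s\le t).$$
This proves the claim.

Apply it at $t_0=0$ with $\beta=-\alpha=\max\{V,LR\}-L\|e\|$. We obtain
$$J(e_0)\le\max\{V,LR\}.\tag{11}$$
Together with i), this proves the first part of (7), and hence (5) for $L\ge1$. Together with (10), it proves $\Pi(1,L)=1$. For the remaining upper bounds it suffices to estimate $LR/V$ when $n\ge2$ and $LR>V$.

iii) Decay rate of the error: Let $\|\mathbf x\|\le R$ and $|x^{(n)}|\le LR$ on $[0,\infty)$. Then $\|\dot{\mathbf x}\|\le\kappa R$ with $\kappa=1+L$. We show that $\kappa=24\nu$ is also valid if $L\le1$.

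This is clear for $\nu\ge1/12$, so let $\nu<1/12$. Put $T_0=(n!)^{1/n}/\rho\ge n/(3\rho)$. On $[t,t+T_0]$, the Taylor polynomial of $x$ at $t$ of degree $n-1$ differs from $x$ by at most $LR\,T_0^n/n!=R$. It is therefore bounded by $2R$. Repeated use of Markov's inequality gives
$$|x^{(j)}(t)|\le2R(6\nu)^j\qquad(1\le j<n).$$
The same bound holds for $j=n$, since $L\le\nu^n$. Summing over $j$ gives $\|\dot{\mathbf x}\|\le24\nu R$.

iv) A concentrated weight: For each $K\ge1$ we construct a polynomial probability density $f$ on an interval $[0,T]$, with $f^{(j)}(T)=0$ for $0\le j<n$, such that
$$\|f^{(n)}\|_1\le LK^{-n},\qquad \int_0^T tf\,dt\le\frac{CK}{\nu},\qquad f\ge\frac{c\nu}{K}\ \text{ on }[0,1/\nu].\tag{12}$$
Define a Jackson-type kernel $P$ and a polynomial $F$ by
$$P(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^6,\qquad F(s)=(1-s)^nP(s).$$
The degree of $P$ is $3(n-1)$, so that of $F$ is less than $4n$. On $[0,1]$ we have $0\le F(s)\le\min\{1,(n^2s)^{-3}\}$. On $[0,n^{-2}]$ we have $F\ge\frac12(2/\pi)^6$. Thus
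$$cn^{-2}\le\int_0^1F\le Cn^{-2},\qquad \int_0^1sF\le Cn^{-4}.$$
Bernstein's inequality and Cauchy's estimate give $|F^{(n)}|\le6^{4n}n!$ on $[0,1]$.

Put $f(t)=F(t/T)/(T\int_0^1F)$. Then $\|f^{(n)}\|_1\le(C_1n/T)^n$ for an absolute constant $C_1\ge1$. Choose $T=KC_1n/\rho$. Since $\rho^n\le L$ and $T/n^2=KC_1/\nu$, all three bounds in (12) follow.

v) The absolute constant: Take a reached state of norm $R'$. Apply ii) with $(\alpha,\beta)=(L\|e\|-V,\,LR)$ and with $(\alpha,\beta)=(-LR,\,V-L\|e\|)$. This gives two transitions $x_\pm$ from that state with
$$\|\mathbf x_\pm\|\le R,\qquad |x_\pm^{(n)}|\le LR,\qquad \pm x_\pm^{(n)}\ge L\|\mathbf x_\pm\|-V .$$
Let $d=(x_+-x_-)/2$. Then $|d|\le R$, and $d^{(j)}(0)=0$ for $j<n$. By iii),
$$d^{(n)}(t)\ge L\,(R'-\kappa Rt)_+-V,$$
where $(\cdot)_+$ is the positive part. Integration by parts produces no boundary terms, so
$$\int_0^Tf\,d^{(n)}=(-1)^n\int_0^Tf^{(n)}d\le LR\,K^{-n}.$$
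Letting $R'\to R$ gives
$$\frac{V}{LR}\ge\int_0^Tf(t)(1-\kappa t)_+\,dt-K^{-n}.$$

For $L\le1$, take $\kappa=24\nu$. By (12), the integral is at least $c_1/K$ for an absolute constant $c_1\in(0,1]$. Since $n\ge2$, the choice $K=2/c_1$ gives $V/(LR)\ge c_1^2/4$. With (11), this completes the proof of (5).

For any $L$, take $\kappa=1+L$ and $K=2$. Since $2^{-n}\le1/\nu$, (12) gives $V/(LR)\ge1-C(1+L)/\nu$. Multiplying by $LR/V$, which is at most $C$, proves the second part of (7).

vi) Upper bound for $n=2$: Put $(x,z)=(L/V)e^\top$ and $N=\sqrt{x^2+z^2}$. Then $\dot x=z$, and (9) reads $\sigma\dot z\ge L(N-1)$. For constant $\sigma$, the function $w=\sigma(z+\sqrt L\,x)-\sqrt L$ satisfies $\dot w\ge\sqrt L\,w$, so it cannot be positive. Together with (10), this shows that every reached state satisfies
$$|z|\le1,\qquad |z+\sqrt L\,x|\le\sqrt L.\tag{13}$$

Suppose that a reached state has norm $N_0>2$. By the symmetry of (9), we may write it as $(-p,z_0)$ with $p\ge0$. Then (13) gives $p>\sqrt3$ and $0<\sqrt L(p-1)\le z_0\le1$. The function
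$$I(x)=\int_{-p}^x\Big(\sqrt{s^2+z_0^2}-1\Big)ds$$
is concave on $[-p,0]$ and vanishes at $-p$. Since $\operatorname{arsinh}\sqrt3>1$,
$$I(0)=p\,(N_0/2-1)+\tfrac12z_0^2\operatorname{arsinh}(p/z_0)>\tfrac12z_0^2 .$$
Hence $I>0$ on $(-p,0]$.

Continue with $\sigma=1$. At first $z$ increases. While $z\ge z_0$ and $x\le0$, integration of $z\dot z\ge L(N-1)\dot x$ gives $z^2\ge z_0^2+2LI(x)$. So $z$ cannot return to $z_0$ before $x$ reaches $0$, which happens in finite time. At that time,
$$z^2>z_0^2+Lz_0^2\ge L\big((p-1)^2+z_0^2\big)\ge L(N_0-1)^2>L,$$
where the third step is the triangle inequality. This contradicts (13). Thus $LR\le2V$, and (11) gives $\Pi(2,L)\le2$.

vii) An example for $n=2$: Let $\delta=0$ and $y_{\rm d}\equiv0$. Use the time $\sqrt L\,t$ and the variables $x=\xi_1$, $z=\xi_2/\sqrt L$ and $w=v/L$. Then
$$x'=z,\qquad z'=w+d,\qquad |d|\le|x|+\sqrt L\,|z| .$$
Define $\ell(x)=\sqrt{2-(1+x)^2}$ on $[-2,0]$ and $\ell(x)=1-x$ on $[0,2]$. This function is concave and $C^1$, and $\ell\,\frac{d\ell}{dx}=|x|-1$. For $1<p<2$, the set
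$$\mathcal K=\{(x,z):\ |x|\le p,\ -\ell(-x)\le z\le\ell(x)\}$$
is the unit ball of a norm $\|\cdot\|_{\mathcal K}$, and $|z|\le\sqrt2$ on $\mathcal K$.

Set $w=-(1+2\sqrt L)$ on the upper arc and $w=1+2\sqrt L$ on the lower arc. Interpolate linearly on the two vertical sides. Extend $w$ to the plane by positive homogeneity, as is usual for set-induced feedback [9]. The resulting feedback is Lipschitz.

On the upper arc,
$$(z-\ell(x))'\le-(1+2\sqrt L)+|x|+\sqrt{2L}-(|x|-1)=(\sqrt2-2)\sqrt L<0 .$$
On the side $x=-p$ we have $x'=z\ge p-1>0$. The other two pieces are symmetric. Thus every active constraint decreases at a uniformly negative rate, also at the corners. By homogeneity, $\|(x,z)\|_{\mathcal K}$ decays exponentially for every admissible perturbation.

From $(x,z)=(-p,p-1)\in\mathcal K$, this controller has $U\le L(1+2\sqrt L)$, whereas $J(\xi_0)\ge L\|\xi_0\|\ge Lp$. Letting $p\to2$ completes the proof of (6). ∎

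**Proof of Theorem 8:**

Write $E(n,L)=\max_{\|e_0\|=1}J(e_0)$.

i) Reductions: Let $L\ge1$. Then $E(n,L)\le L\,E(n,1)$ and $E(1,L)=L$. For $n\ge2$, a transition from $(e',0)$ is also a transition of order $n-1$ from $e'$. In that role its cost for $L=1$ is at most $\sqrt2\sup\|\mathbf x\|$. Hence $E(n,L)\ge L\,E(n-1,1)/\sqrt2$. It therefore suffices to treat $L=\rho^n\le1$.

For $\nu<1$, the substitution $x(t)=\nu^{1-n}\bar x(\nu t)$ gives $E(n,L)\le\nu E(n,n^{-n})$. This reduces the upper bound to the case $\nu=1$.

For $n\ge2$, let $x$ be a transition from $e_0=B$, and take $f$ from (12) with $K=1$. Integration by parts gives
$$f(0)=(-1)^n\int_0^T f^{(n)}x-\int_0^T fx^{(n)}\le2\|x\|_L .$$
So $E\ge c\nu$, which also holds for $n=1$. This proves the lower bound whenever $\nu$ is below an absolute constant.

It remains to prove the upper bound for $\nu\ge1$ and the lower bound for all sufficiently large $\nu$.

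ii) An outer function: For $\operatorname{Re}s>0$ put
$$\Psi(s)=s^n\exp\Big(\frac{2n}{\pi}\operatorname{Ti}(\rho/s)\Big).$$
For $s>0$, integration by parts gives $\operatorname{Ti}(\rho/s)=\int_0^\rho\ln(\rho/\omega)\,s\,(s^2+\omega^2)^{-1}d\omega$. Thus $\Psi$ is the outer function with boundary modulus $\max\{\rho,|\omega|\}^n$, that is, $\ln|\Psi|$ is the Poisson integral of $n\ln\max\{\rho,|\omega|\}$. In particular, $|\Psi(s)|\ge\max\{\rho,|s|\}^n$. Also $\Psi(1)\ge\exp(\nu/2)$, since $\operatorname{Ti}(\rho)\ge G\rho$. We must show that $E$ has order $\nu^{-3/4}\Psi(1)$.

For $z=\exp(i\varphi)$ with $|\varphi|<\pi/2$, the function $\ln|\Psi(z)|$ is even in $\varphi$, and
$$\frac{d^2}{d\varphi^2}\ln|\Psi(z)|=-\frac{2\nu}{\pi}\,\frac{(1+\rho^2)\cos\varphi}{|1+\rho^2z^2|^2}.$$
This is negative, and of order $-\nu$ for $|\varphi|\le\pi/4$. Hence
$$|\Psi(z)|\le\Psi(1)\exp(-c\nu\varphi^2)\ \ (|\varphi|<\tfrac\pi2),\qquad |\Psi(z)|\ge\Psi(1)\exp(-C\nu\varphi^2)\ \ (|\varphi|\le\tfrac\pi4).\tag{14}$$
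For $\omega>0$, the phase $\vartheta(\omega)=\arg\Psi(i\omega)$ satisfies
$$\vartheta'(\omega)=\frac{n}{\pi\omega}\ln\Big|\frac{\omega+\rho}{\omega-\rho}\Big|.$$
Expanding the logarithm gives $\vartheta''\ge4n\omega/(3\pi\rho^3)$ for $\omega<\rho$, and $-\vartheta''\ge4\nu/(\pi\omega^3)$ for $\omega>\rho$. So
$$|\vartheta''(\omega)|\ge c\nu\min\{\omega,\omega^{-3}\}\qquad(\omega\ne\rho).\tag{15}$$

iii) Lower bound: Let $\chi(s)=s^n-\sigma L$, where $\sigma=-1$ if $4$ divides $n$ and $\sigma=1$ otherwise. Then $|\chi(i\omega)|\ge\max\{\rho,|\omega|\}^n$. Let $\lambda_j$ be the roots of $\chi$ with positive real part. They have modulus $\rho$, and their arguments differ from $\pm\pi/2$ by nonzero multiples of $\pi/(2n)$. Therefore
$$\sum_j(\operatorname{Re}\lambda_j)^{-1/2}\le Cn\rho^{-1/2}.$$
Define
$$\Theta(s)=\prod_j\frac{s+\bar\lambda_j}{s-\lambda_j},\qquad H(s)=\frac{s^2\,\Theta(s)}{(s+1)^3}=\sum_j\frac{c_j}{s-\lambda_j}+H_-(s),$$
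where $H_-$ is the principal part at $-1$. Since $|\Theta|\le1$ in the left half-plane, Cauchy's formula on $|s+1|=1/2$ gives $|H_-|\le C$ for $\operatorname{Re}s\ge0$.

Put $g(t)=\sum_jc_j\exp(-\lambda_jt)$ and $\mu_m=\sum_jc_j\lambda_j^m$. Both are real by conjugate symmetry. For a transition of finite cost, integration by parts gives
$$\int_0^\infty g\,(x^{(n)}-\sigma Lx)\,dt=-\sum_{m=0}^{n-1}\mu_m\,x^{(n-1-m)}(0).$$
Hence $E\ge\|\mu\|/\|g\|_1$, where $\mu=(\mu_0,\dots,\mu_{n-1})$.

We first estimate $\|g\|_1$. On the imaginary axis, $|\Theta|=1$ and
$$|\Theta'(i\omega)|=\sum_j\frac{2\operatorname{Re}\lambda_j}{|i\omega-\lambda_j|^2}.$$
For $|\omega|\ge2\rho$ this is at most $8\nu/\omega^2$. Its $L^2$ norm is at most $C\sum_j(\operatorname{Re}\lambda_j)^{-1/2}\le Cn\rho^{-1/2}$, and on $|\omega|\le2\rho$ the factor $s^2/(s+1)^3$ has modulus at most $4\rho^2$. So $\|H\|_2\le C$ and $\|H'\|_2\le C\nu$ on the axis.

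The function $H(i\omega)$ is the Fourier transform, with kernel $\exp(i\omega t)$, of a function that equals $-g$ for $t>0$. Plancherel's theorem and Carlson's inequality give $\|g\|_1\le C\sqrt\nu$.

Next, since $\lambda_j^n=\sigma L$,
$$\sum_{m=0}^{n-1}\mu_mz^{n-1-m}=\chi(z)\big(H(z)-H_-(z)\big).$$
The polynomial $\chi\Theta$ is Hurwitz and has modulus $|\chi|$ on the axis. The Poisson formula gives $|\chi\Theta|\ge|\Psi|$ in the right half-plane. On the arc $|\varphi|\le\pi/4$, the last display therefore has modulus at least $|\Psi(z)|/8-C$. By Parseval's identity and (14),
$$\|\mu\|\ge c\nu^{-1/4}\Psi(1)-C .$$
Since $\Psi(1)\ge\exp(\nu/2)$, we obtain $E\ge c\nu^{-3/4}\Psi(1)$ for large $\nu$.

iv) Upper bound: For each $z=\exp(i\varphi)$ we construct a complex-valued transition $x_z$ from $(1,z,\dots,z^{n-1})$. If $\operatorname{Re}z\le0$, take $x_z=\exp(zt)$. Its cost is at most $1+L\sqrt n\le2\sqrt\nu$.

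If $\operatorname{Re}z>0$, take
$$x_z(t)=-\frac{\Psi(z)}{2\pi\,m(z)}\int_{\mathbb R}\frac{m(i\omega)\exp(i\omega t)}{\Psi(i\omega)(i\omega-z)}\,d\omega,\qquad m(s)=\begin{cases}s(1+s^2)(1+s)^{-5},&|\varphi|\le\pi/4,\\ (1+s)^{-1},&\pi/4<|\varphi|<\pi/2.\end{cases}$$
The integral may be differentiated $n$ times. Closing the contour in the right half-plane shows that $x_z^{(j)}(0)=z^j$ for $j<n$. The vector $(x_z^{(n)},L\mathbf x_z)$ is given by the same formula with $1/\Psi(i\omega)$ replaced by $\mathbf b(\omega)\exp(-i\vartheta(\omega))$, where
$$\mathbf b(\omega)=\frac{\big((i\omega)^n,\ L,\ L\,i\omega,\ \dots,\ L(i\omega)^{n-1}\big)}{\max\{\rho,|\omega|\}^n}.$$
Each component has its largest modulus at $|\omega|=\rho$. Hence $\|\mathbf b\|^2\le1+\sum_{j<n}\rho^{2j}\le2+\nu$. For $\pi/4<|\varphi|<\pi/2$, taking absolute values under the integral gives
$$\|x_z\|_L\le C\sqrt\nu\,\ln(2/\cos\varphi)\,|\Psi(z)|.\tag{16}$$

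For $|\varphi|\le\pi/4$ we use the oscillation of the integrand. We treat $\omega>0$; negative frequencies are handled in the same way.

First, $\frac{1-\omega^2}{1+\omega^2}\mathbf b(\omega)$ has supremum and total variation at most $C$. For its first component this follows from monotonicity. For the others, let $\mathbf w(s)=(1,s,\dots,s^{n-1})$. Up to their order and constant unimodular factors, the remaining components of $\mathbf b$ are
$$\min\{1,(\rho/\omega)^n\}\,\mathbf w(\omega)\quad(\omega\le1),\qquad L\omega^{-1}\mathbf w(1/\omega)\quad(\omega\ge1).$$
The scalar factors are monotone and at most $1$. On $[0,1)$ we have $\|\mathbf w(s)\|\le(1-s)^{-1/2}$ and $\|\mathbf w'(s)\|\le C(1-s)^{-3/2}$. So $(1-s)\mathbf w(s)$ has supremum and variation at most $C$, which proves the assertion.

Let $w_l=\min\{2^l,2^{-3l}\}$ for $l\in\mathbb Z$. It follows that, on $[2^l,2^{l+1}]$, the amplitude $m(i\omega)\mathbf b(\omega)/(i\omega-z)$ has supremum and variation at most $Cw_l$. By (15) and van der Corput's inequality, applied on each side of $\rho$, the integral of $\exp(i\omega t-i\vartheta(\omega))$ over any subinterval has modulus at most $C(\nu w_l)^{-1/2}$. After integration by parts, the interval contributes at most $C\nu^{-1/2}w_l^{1/2}$, uniformly in $t$. Summing over $l$ and using $|m(z)|\ge c$ gives
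$$\|x_z\|_L\le C\nu^{-1/2}|\Psi(z)|\qquad(|\varphi|\le\pi/4).\tag{17}$$

Finally, for a unit vector $e_0$ with components $e_{0,1},\dots,e_{0,n}$, put
$$x=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_{j=0}^{n-1}e_{0,j+1}z^{-j}\Big)x_z\,d\varphi .$$
This is a transition from $e_0$. The Cauchy–Schwarz inequality, Parseval's identity, (14), (16) and (17) give
$$\|x\|_L\le C\Big(\nu^{-3/4}\Psi(1)+\sqrt\nu\exp(-c\nu)\Psi(1)+\sqrt\nu\Big)\le C\nu^{-3/4}\Psi(1).\qquad∎$$
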